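# Physical Backpropagation without Time Reversal: Optimal Run Counts for Weakly Driven Overdamped Convex Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A reciprocal physical system can generate its adjoint field in one extra experiment if it is linear, or if it is undamped and has a time-reversal mirror. For nonlinear damped trajectories, the known same-device construction needs forces strong enough to drag the system backward. We determine what is possible without them. Consider an overdamped system that relaxes for a time $T$ in an unknown convex energy with Hessian at most $L$. We allow adaptive, randomized experiments with arbitrary initial states and noiseless observation, under two restrictions: forces stay below a fixed fraction of the peak friction force, and the number of spatial force patterns per run does not grow with system size. For a unit loss derivative and a fixed error $\varepsilon\in(0,1)$, the optimal worst-case number of runs is $(1+o(1))\sqrt{LT\ln(1/\varepsilon)}$ as $LT\to\infty$. We also find the optimal error exponent for many runs, uniformly in $LT$, and show that no fixed number of runs is exact. The upper bound is an explicit protocol that repeats the forward experiment with an infinitesimal, rapidly modulated nudge. For inertial systems, under similar restrictions and a bound on launch speed, one damped coordinate can force a number of runs proportional to the number of damping times.

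## 1 Introduction

Training a physical computer requires the gradient of a loss with respect to the device's parameters. This gradient is an overlap between a forward field and an adjoint field. If the device produces the adjoint field itself, the backward pass needs no digital copy of its dynamics. This is possible for linear reciprocal systems [2], for equilibria of an energy [3], and for time-reversible Hamiltonian systems [4]. Bösch, Gediz, Wanjura and Türeci [1] derived these methods from a single construction and extended it to non-reciprocal systems with an intertwiner, a direction continued in [5, 6].

Their classification marks two kinds of reciprocal dynamics as obstructed: nonlinear damped trajectories of first and of second order. The adjoint must meet the stiffness matrices of the forward trajectory in reverse order, and a damped system does not retrace its path. They observe that an applied force equal to twice the friction removes the obstruction. Other approaches turn damping into gain [7] or restrict the dynamics [8]. Stern et al. [9] argue that exact gradients do not scale once time-reversal symmetry is broken.

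The obstruction in [1] concerns one construction. It leaves open whether another protocol is exact after a few runs and, if not, how fast the error can fall.

We answer both questions for overdamped systems with convex energy. Write $\tau=LT$ for the duration in units of the shortest relaxation time. Under the two restrictions in the abstract, the best error after $k\approx\alpha\sqrt\tau$ runs tends to $e^{-\alpha^2}$ as $\tau\to\infty$. The optimal protocol needs no time-reversal mirror, no compensating force and no knowledge of the energy beyond $L$.

The protocol extracts only one Hessian–vector product per instant from each run. A run can in principle do much more: in a linear system it applies a whole matrix exponential. Our lower bound shows that on the hardest nonlinear devices this extra power does not even improve the leading constant.

**Disclaimer.** We count runs, meaning state preparations, rather than elapsed time. Measurements are noiseless. The protocol assumes a known mobility and weak actuation and readout of every coordinate. The lower bounds are worst-case statements about large systems with dense, unknown couplings.

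**Structure.** Section 2 defines the model and Section 3 states the main result. Section 4 gives the protocol and Section 5 the lower bound. Section 6 treats inertial systems. Appendix A combines the bounds.

## 2 Introducing the model

The device obeys

$$
\dot u=-\nabla E(u)+f(t),\qquad u\in\mathbb R^N,\qquad E\in C^2,\qquad 0\preceq\nabla^2E\preceq L . \tag{1}
$$

The *reference trajectory* $u(t)$, $0\le t\le T$, has $f=0$. Let $H(t)=\nabla^2E(u(t))$, and assume that $v=\max_t|\dot u(t)|$ is positive. For a terminal loss $\psi$, the adjoint field of [1] solves

$$
\dot a(s)=-H(T-s)\,a(s),\qquad a(0)=q:=-\nabla\psi(u(T)). \tag{2}
$$

We normalize $|q|=1$. The gradient with respect to the initial state is $-a(T)$. Gradients with respect to other parameters are overlap integrals of $a$.

**Runs.** A protocol receives $L$, $T$, $q$ and the reference trajectory, but not $E$. In each *run* it prepares any initial state, applies a force for any finite duration, and observes the entire trajectory. It may use randomness, earlier runs and real-time feedback, provided its rules are measurable and determine a unique trajectory. There are two restrictions.

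- **Weak forces.** $|f(t)|\le\kappa v$, for a fixed $\kappa\in(0,1)$.
- **Finitely many patterns.** During a run, the protocol may load at most $B$ vectors, each chosen from everything seen so far. The force is a linear combination of loaded vectors. Its coefficients may vary arbitrarily fast.

As in [1], we also admit limits of protocols, such as a vanishing nudge. These limits may be iterated and are taken separately on each device, with $B$ fixed.

**The optimal error.** Let $\varepsilon_k(\tau)$ be the infimum of all $\varepsilon$ with the following property. For some $B$ and every $N$, some $k$-run protocol estimates $a(T)$ with root-mean-square error at most $\varepsilon$, for every device (1), reference trajectory and $q$. None of our bounds depends on $\kappa$.

## 3 How many runs are needed: an overview

> How accurately can $k$ runs determine the adjoint field of a system that cannot be driven backward?

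For $k\ge1$, put

$$
K=k+1,\qquad \lambda=\operatorname{arsinh}\frac{2K}{\tau},\qquad \Phi=K\Bigl(\lambda-\tanh\frac\lambda2\Bigr). \tag{3}
$$

> **Theorem 3.1 (Optimal error).** For the convex devices and the restricted protocols of Section 2:
>
> 1. For all $k\ge1$ and $\tau>0$,
> $$\frac{e^{-\Phi}}{32(K+\tau)}\le\varepsilon_k(\tau)\le e^{-\Phi}.$$
> 2. As $k\to\infty$, uniformly in $\tau$,
> $$\ln\bigl(1/\varepsilon_k(\tau)\bigr)=(1+o(1))\Phi+o(1).$$
> 3. For fixed $\varepsilon\in(0,1)$ and $\tau\to\infty$, the least $k$ with $\varepsilon_k(\tau)\le\varepsilon$ is $(1+o(1))\sqrt{\tau\ln(1/\varepsilon)}$. For fixed $\tau$ and $\varepsilon\to0$, it is $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

| System | Additional runs | Source |
|---|---|---|
| Linear, reciprocal | 1, exact | [1, 2] |
| Nonlinear, reciprocal, undamped, with a mirror | 1, exact | [1, 4] |
| Nonlinear, reciprocal, damped, with compensation | 1, exact | [1] |
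| Nonlinear, overdamped, convex | $(1+o(1))\sqrt{\tau\ln(1/\varepsilon)}$ | Theorem 3.1 |
| Nonlinear, overdamped, non-reciprocal | at least $2\tau/\pi-1$ | Section 6 |
| Nonlinear, inertial, damping $\gamma$, launch speed at most $Sv$ | at least $\gamma T/(2S)-1$ | Theorem 6.1 |

The last three rows assume weak forces and finitely many patterns. The last two hold for every fixed error below one.

**Both restrictions matter.** With forces up to $2v$, the compensation of [1] solves our hard devices in one run. With $B=N$, one run measures all of $H(t)$: apply Section 4.1 to all coordinate vectors at once, with carrier frequencies $\Omega,2\Omega,\dots,N\Omega$.

## 4 First-order systems: the protocol

> **Theorem 4.1 (Adjoint from forward runs).** Let $B\ge20K^5$. For devices (1), there is a deterministic protocol with $k$ runs and $B$ patterns whose output $\hat a$, in the limit of a small and fast nudge, satisfies
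> $$\sup_{0\le s\le T}|\hat a(s)-a(s)|\le e^{-\Phi}+\frac{20K^6e^{\Phi}}{B}.$$
> Every run starts from $u(0)$ and uses a force fixed before that run begins.

### 4.1 One run gives one Hessian product

Let $y(t)$ be a continuous piecewise linear curve with $B$ nodes. Put

$$
\phi(t)=\sqrt2\sin\Omega t,\qquad f_1=\frac d{dt}(\phi y).
$$

The force $\epsilon f_1$ uses $B$ patterns, and it is weak when $\epsilon$ is small. The response $\xi=\lim_{\epsilon\to0}(u^\epsilon-u)/\epsilon$ obeys $\dot\xi=-H\xi+f_1$ with $\xi(0)=0$. If $U$ is the propagator of $-H$, then

$$
\xi(t)-\phi(t)y(t)=-U(t,0)\int_0^tU(t',0)^{-1}H(t')y(t')\phi(t')\,dt' .
$$

By the Riemann–Lebesgue lemma, this tends to zero uniformly as $\Omega\to\infty$. Since $\phi^2=1-\cos2\Omega t$, demodulation gives

$$
\int_0^t\phi\,(f_1-\dot\xi)\,dt'=\int_0^t\phi H\xi\,dt'\longrightarrow\int_0^tHy\,dt' \tag{4}
$$

uniformly in $t$. The left side is measured.

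The recurrence below depends on $Hy$ only through this integral, and does so continuously. Both limits are locally uniform in the nodes of $y$. We can therefore take $\epsilon\to0$ and then $\Omega\to\infty$ in all $k$ runs together.

### 4.2 An analytic family of adjoint equations

Put

$$
P(s)=H(T-s)/L,\qquad A=I-2P,\qquad c=K/T,\qquad \sigma=c\tanh(\lambda/2).
$$

For complex $|\zeta|<1$, define

$$
M_\zeta=c\,\frac{1-2\zeta A+\zeta^2}{1-\zeta^2}
=c\Bigl[\frac{1-\zeta}{1+\zeta}(I-P)+\frac{1+\zeta}{1-\zeta}P\Bigr]. \tag{5}
$$

Both fractions in the bracket have positive real part, and $0\preceq P\preceq I$. Hence the propagator $U_\zeta$ of $\dot b=-M_\zeta b$ is a contraction, even though the matrices $P(s)$ need not commute. It is also analytic in $\zeta$.

Let $b_\zeta(s)=U_\zeta(s,0)q=\sum_nb_n(s)\zeta^n$. At $\zeta_0=e^{-\lambda}$, the identity $c=(L/2)\sinh\lambda$ gives $M_{\zeta_0}=\sigma I+H(T-s)$. Thus

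$$
a(s)=e^{\sigma s}b_{\zeta_0}(s),\qquad |b_\zeta(s)|\le1 .
$$

Comparing coefficients gives $b_0=y_0=e^{-cs}q$ and, for $n\ge1$,

$$
\dot b_n+cb_n=2c\,(Ay_{n-1}-y_{n-2}),\qquad b_n(0)=0,\qquad y_n=b_n+y_{n-2}, \tag{6}
$$

with $y_{-1}=0$. Each new coefficient costs one Hessian product. Our estimate is

$$
\hat a(s)=e^{\sigma s}\sum_{n=0}^k\bigl(\zeta_0^{\,n}-\zeta_0^{\,2K-n}\bigr)b_n(s). \tag{7}
$$

Its error is

$$
a(s)-\hat a(s)=e^{\sigma s}\zeta_0^K\sum_{n\ge0}\zeta_0^{|n-K|}b_n(s).
$$

For $\varrho<1$, the function $\zeta^{-K}b_{\varrho\zeta}(s)$ has norm at most one on the unit circle. Its Poisson integral at $\zeta_0$ tends to the last sum as $\varrho\to1$. That sum therefore has norm at most one, and

$$
|a(s)-\hat a(s)|\le e^{\sigma T-K\lambda}=e^{-\Phi}.
$$

### 4.3 Finitely many patterns

In the experiment, $A$ acts on the linear interpolant $\mathcal I\tilde y_n$ of the computed curve $\tilde y_n$, with $B$ equally spaced nodes. This introduces errors $d_n=A(\mathcal I\tilde y_n-\tilde y_n)$. We show by induction that $|d_n|\le\eta:=10K^3/B$.

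Suppose this holds for all indices below $n$, where $n\le k$. The errors add the source $2c\zeta\sum_{i<n}d_i\zeta^i$ to the equation for $b_\zeta$. Every Taylor coefficient of $U_\zeta$ has norm at most one. Duhamel's formula therefore gives

$$
|\tilde b_j-b_j|\le2cTj\eta\le2K^2\eta\le1\qquad(j\le n).
$$

Hence $|\tilde b_j|\le2$, $|\tilde y_j|\le2K$ and $|\dot{\tilde b}_j|\le10cK$. The curve $\tilde y_n$ has Lipschitz constant at most $10cK^2$, so

$$
|d_n|\le\frac{10cK^2T}{2(B-1)}\le\eta .
$$

This completes the induction. The output (7) changes by at most $2K^3\eta e^{\sigma T}$. Finally, $\sigma T\le K\lambda/2\le\Phi$. This proves Theorem 4.1. $\square$

**Physical adjoint algorithm.** Record the reference trajectory and set $y_0=e^{-cs}q$. For $n=1,\dots,k$, repeat the forward experiment with the nudge built from $y(t)=\mathcal Iy_{n-1}(T-t)$. Demodulate the response by (4), then update the curves by (6). Combine them by (7) and evaluate the overlap integrals of [1]. Steps (4), (6) and (7) act on each coordinate separately, so all mixing between coordinates is done by the device.

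**Remark.** The proof uses the Hessian bound only along the reference trajectory. The protocol therefore also applies with a forward drive or a time-dependent energy, each replayed in its original direction.

**Literature.** For constant $H$, square-root degree bounds for approximating the exponential are classical [10, 11]. Recurrence (6) is a form of accelerated waveform relaxation [12, 13], and is related to accelerated primal–dual iteration [14]. The weights in (7) are Babenko's [15]. The exponent $\Phi$ appears in Davies' heat-kernel bounds [16]. Modulated nudges have been used for learning at equilibrium [17].

## 5 First-order systems: the lower bound

Let $p_j=e^{-\tau/2}I_j(\tau/2)$, where $I_j$ is the modified Bessel function. This is the distribution of the difference of two independent Poisson variables of mean $\tau/4$.

> **Theorem 5.1 (Limits of adaptive protocols).** In the model of Section 2,
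> $$\varepsilon_k(\tau)^2\ge2\sum_{j>k}p_j^2. \tag{8}$$
> Moreover, if $\nu,\Delta,\Lambda>0$ satisfy $\Lambda(\tau-\Lambda)>e^{2\nu}(K+\Delta)^2$, then
> $$\varepsilon_k(\tau)\ge e^{-\Lambda}-2e^{-\nu\Delta/2}. \tag{9}$$
> Both bounds remain true if the force limit is imposed on the first coordinate only.

The right side of (8) is the mean-square error of the best degree-$k$ polynomial approximation to $e^{-x}$ on $[0,\tau]$, under the arcsine distribution. In this sense a run is worth one matrix–vector product.

### 5.1 From a schedule to a device

Divide $[0,T]$ into $R$ windows of length $h=T/R$, numbered backward from $T$. The adjoint meets them in the order $1,\dots,R$, and the device in the opposite order.

A *schedule* consists of symmetric matrices $0\preceq H_r\preceq L$ on $\mathbb R^m$, a unit vector $e$, and subspaces satisfying $H_rV_{n,r}\subseteq V_{n,r}$ and

$$
e\in V_{1,R}\subseteq\dots\subseteq V_{1,1}\subseteq V_{2,R}\subseteq\dots\subseteq V_{k,1}. \tag{10}
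$$

The space $V_{n,r}$ will contain what run $n$ can discover by window $r$. The *hidden amplitude* of the schedule is

$$
\beta=\operatorname{dist}\bigl(e^{-hH_R}\cdots e^{-hH_1}e,\;V_{k,1}\bigr).
$$

> **Lemma 5.2.** Let $0<\delta<\beta$, $Q=k(B+1)+1$ and $d>mQ$. There is a random smooth device (1) of dimension $1+md$, with a random $q$, on which every protocol with $k$ runs and $B$ patterns has mean-square error at least $(\beta-\delta)^2(1-mQ/d)$. Consequently $\varepsilon_k(\tau)\ge\beta$.

**The device.** Choose smooth functions $\chi_r$, supported inside window $r$, with $0\le\chi_r\le1-\delta'$ for some $\delta'>0$. Put

$$
C_0(t)=\sum_r\chi_r(t)(I-2H_r/L).
$$

Let $b$ be the final value of (2) for the Hessian $\frac L2(I-C_0)$ and initial value $e$. By Duhamel's formula, $\operatorname{dist}(b,V_{k,1})\ge\beta-\delta$ once the $\chi_r$ are close enough in $L^1$ to the indicators of their windows.

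Let $O$ be a Haar-random orthogonal matrix on $\mathbb R^m\otimes\mathbb R^d$, and set $C(t)=O(C_0(t)\otimes I_d)O^T$. Choose $0<\mu<L$ with $e^{-\mu T}>\kappa$. For $u=(z,x)$, define

$$
E(z,x)=\frac\mu2z^2+\frac L4|x|^2-\frac L4\,g(|x|)\,x^TC\bigl(t(z)\bigr)x,\qquad t(z)=\frac1\mu\ln\frac{z_0}z. \tag{11}
$$

The last term is zero outside the *active interval* $z_0e^{-\mu T}\le z\le z_0$. The smooth cutoff $g$ takes values in $[0,1]$, equals one near zero, has compact support, and satisfies $|sg'(s)|,|s^2g''(s)|\le\delta'/5$. A sufficiently slowly varying function of $\ln s$ has these properties.

The $x$-Hessian of $g(|x|)x^TCx$ has norm at most $2(1-\delta')+\delta'$. Hence

$$
L\delta'/4\preceq\nabla_x^2E\preceq L-L\delta'/4 .
$$

Every first or second derivative of the last term in (11) that involves $z$ is $O(1/z_0)$, uniformly in the state and in $O$. For large $z_0$, the energy therefore satisfies (1) everywhere.

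The reference trajectory is $(z_0e^{-\mu t},0)$, so $v=\mu z_0$. Along it, the Hessian is $\mu\oplus\frac L2(I-C(t))$. Fix a unit vector $\iota\in\mathbb R^d$ and take $q=(0,O(e\otimes\iota))$. Then

$$
a(T)=\bigl(0,\;O(b\otimes\iota)\bigr).
$$

In any run, whenever $z$ is in the active interval,

$$
\dot z\le-\mu z_0(e^{-\mu T}-\kappa)+O(1/z_0)<0 .
$$

Thus $z$ acts as a clock, and each run visits windows in decreasing order of $r$. This is the only use of the force limit.

**What the protocol learns.** Fix the protocol's random seed. We sample $O$ in stages, keeping it specified on a subspace

$$
\mathcal S=V\otimes\iota+\mathbb R^m\otimes Y .
$$

Initially $V=\mathbb Re$ and $Y=0$. By Haar invariance, at every stage the unspecified part of $O$ is a uniformly random isometry from $\mathcal S^\perp$ to $(O\mathcal S)^\perp$. We enlarge $\mathcal S$ at two kinds of event.

1. *Run $n$ starts in or enters window $r$.* Enlarge $V$ to $V_{n,r}$, which is possible by (10) and the order of visits. Sample $O$ on the enlarged space.

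2. *The protocol names an initial state, a pattern or its answer.* Let $p$ be the $x$-part of that vector, and $p_\perp$ its component orthogonal to $O\mathcal S$. Then $O^Tp_\perp$ is uniform on the sphere of radius $|p_\perp|$ in $\mathcal S^\perp$. Generate it by projecting a fresh standard Gaussian $m\times d$ matrix onto $\mathcal S^\perp$ and rescaling. Add the rows of that Gaussian matrix to $Y$, and sample $O$ on the rest of the enlarged space. Now $p\in O\mathcal S$.

There are at most $kR+Q$ events. Between events, $O\mathcal S$ contains the $x$-part of the applied force and is invariant under $C(t(z))$. Since $\nabla_xE$ is a linear combination of $x$ and $Cx$, the vector $x$ stays in $O\mathcal S$. The equations for both $x$ and $z$ then involve only the specified part of $O$. The observations therefore reveal nothing further, and the staged sampling reproduces the true experiment.

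At most $Q$ Gaussian matrices are used, so we may draw them in advance. Their rows span a uniformly random subspace $Y_*\supseteq Y$ of dimension $mQ$. The $x$-part of the answer lies in $O(V_{k,1}\otimes\iota+\mathbb R^m\otimes Y_*)$. Projecting the error onto $O(V_{k,1}^\perp\otimes Y_*^\perp)$ gives

$$
|\hat a-a(T)|^2\ge\operatorname{dist}(b,V_{k,1})^2\operatorname{dist}(\iota,Y_*)^2 .
$$

The last factor has mean $1-mQ/d$.

For limits of protocols, project each answer onto the unit ball. This cannot increase the error, and bounded convergence preserves the inequality. Letting $d\to\infty$ and then $\delta\to0$ gives $\varepsilon_k(\tau)\ge\beta$. $\square$

### 5.2 A ladder with one level per run

The obvious schedule turns the adjoint through a right angle into a new direction, then into another, and so on. That is too slow to give the sharp constant. We instead keep all transfers active together. To stop a run from following several of them in succession, we keep changing the directions that carry them.

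A *profile* is a finitely supported sequence $w_0,w_1,\ldots\ge0$. A *round* consists of two moves, each of which must produce a profile.

- **Relaxation.** Multiply each pair $(w_{2j},w_{2j+1})$ by a symmetric matrix with eigenvalues in $[e^{-\tau/R},1]$.
- **Handover.** For each $j\ge1$, decrease $w_{2j-1}$ and increase $w_{2j}$, possibly by zero, keeping $w_{2j-1}^2+w_{2j}^2$ fixed.

> **Lemma 5.3.** If $R$ rounds lead from $w^{\rm in}$ to $w^{\rm out}$, then
> $$\varepsilon_k(\tau)\ge\Bigl(\sum_{i\ge2k+1}(w_i^{\rm out})^2\Bigr)^{1/2}-\bigl|w^{\rm in}-(1,0,0,\dots)\bigr|.$$

*Proof.* Choose $J\ge K$ so that all the profiles vanish from index $2J$ on. Take an orthonormal basis $e_{j,i}$, with *level* $0\le j\le J$ and $0\le i\le R+1$. In round $r$, call the span of the vectors with $i<r$ *old* and the span of the others *new*.

Suppose the handover of round $r$ multiplies $w_{2j-1}$ by $\cos\theta_{j,r}$. Define new unit vectors at each level $j\ge1$ by backward recursion:

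$$
\mathbf n_{j,R+1}=e_{j,R+1},\qquad
\mathbf n_{j,r}=\sin\theta_{j,r}\,e_{j,r}+\cos\theta_{j,r}\,\mathbf n_{j,r+1}.
$$

We construct the $H_r$ so that one solution of the adjoint equation has the form

$$
\sum_{j\ge0}w_{2j}\,\mathbf o_{j,r}+\sum_{j\ge1}w_{2j-1}\,\mathbf n_{j,r} \tag{12}
$$

at the start of round $r$. Here $\mathbf o_{j,r}$ is an old unit vector at level $j$, and $\mathbf o_{j,1}=e_{j,0}$.

The planes spanned by $\mathbf o_{j,r}$ and $\mathbf n_{j+1,r}$ are mutually orthogonal. On each, define $H_r$ so that $e^{-hH_r}$ is the prescribed relaxation matrix. Set $H_r=0$ on their orthogonal complement. Then $0\preceq H_r\preceq L$, and window $r$ performs the relaxation move on (12).

The handover only regroups the same vector. Expand $\mathbf n_{j,r}$ and merge the term $w_{2j-1}\sin\theta_{j,r}\,e_{j,r}$ with the orthogonal term $w_{2j}\mathbf o_{j,r}$. Their sum is old in round $r+1$, and its norm is the updated $w_{2j}$. Let $\mathbf o_{j,r+1}$ be its direction, or $e_{j,0}$ if it vanishes. This restores (12).

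Let $V_{n,r}$ be the span of all levels below $n$ and of the $e_{n,i}$ with $i\ge r$. These spaces satisfy (10) with $e=e_{0,0}$. The plane indexed by $j$ lies in $V_{n,r}$ if $j<n$, and is orthogonal to it otherwise. Thus $V_{n,r}$ is invariant under $H_r$.

The indices $i\ge2k+1$ of a profile belong to levels above $k$, which are orthogonal to $V_{k,1}$. The propagator is a contraction, so replacing the initial vector (12) by $e$ changes the final vector by at most $|w^{\rm in}-(1,0,\dots)|$. Lemma 5.2 now applies. $\square$

### 5.3 A diffusing profile

Start from $(1,0,\dots)$. In every relaxation use

$$
\begin{pmatrix}1-\alpha&\alpha\\ \alpha&1-\alpha\end{pmatrix},\qquad \alpha=\frac{1-e^{-\tau/R}}2 .
$$

In every handover, make $w_{2j-1}$ and $w_{2j}$ equal. Each move brings adjacent entries closer without crossing them. The profile therefore stays non-increasing, which makes every handover admissible.

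After a round, write $W_j=w_{2j}$ and $W_{-1}=W_1$. A root mean square is at least the corresponding mean, so the next round gives

$$
W_j'\ge(1-\alpha)W_j+\frac\alpha2(W_{j-1}+W_{j+1})\qquad(j\ge0).
$$

Thus $W_j$ dominates the distribution of a lazy random walk on $\mathbb Z$ started at zero. As $R\to\infty$ we have $R\alpha\to\tau/2$, and the distribution after $R$ steps tends to $p_j$. Lemma 5.3 and Fatou's lemma give (8).

### 5.4 A travelling profile

The diffusing profile loses amplitude as it spreads, so (8) does not reach constant errors at large $\tau$. For (9) we transport a packet of fixed shape.

Let $\rho(x)=\frac\nu2e^{-\nu|x|}$. For a centre $X$, define a unit profile on the indices $0,\dots,2K-1$ by

$$
\sum_{l\ge i}w_l^2=\int_{i-X}^\infty\rho(x)\,dx,\qquad 1\le i\le2K-1. \tag{13}
$$

Move $X$ from $-\Delta$ to $2K+\Delta$ in $R$ equal steps, with $R$ large. In each round, first update (13) at odd $i$ and then at even $i$. The second update is a handover. The first rotates each pair $(w_{i-1},w_i)$ with $i$ odd.

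Both $w_{i-1}^2$ and $w_i^2$ are at least $e^{-\nu}\rho(i-X)$. The squared amplitude transferred between them is $(1+o(1))\,\rho(i-X)\cdot2(K+\Delta)/R$. Dividing by $2w_{i-1}w_i$ bounds the rotation angle:

$$
\vartheta\le(1+o(1))\,e^\nu(K+\Delta)/R. \tag{14}
$$

Here $R\to\infty$ with the other parameters fixed, uniformly over pairs and rounds.

We claim that these rotations, combined with the common factor $e^{-\Lambda/R}$, form a relaxation move. The allowed matrices are $(1-\alpha)I+\alpha Z$, with $\alpha$ as above and $Z$ any symmetric contraction. A multiple of a reflection sends a given vector to any vector of no greater norm. The move is therefore allowed if

$$
\bigl|e^{-\Lambda/R+\mathrm i\vartheta}-(1-\alpha)\bigr|\le\alpha,
\quad\text{that is,}\quad
\cos\vartheta\ge\frac{\cosh\bigl((\tau/2-\Lambda)/R\bigr)}{\cosh(\tau/2R)} .
$$

The right side is $1-\Lambda(\tau-\Lambda)/(2R^2)+O(R^{-4})$. By (14) and the hypothesis on $\Lambda$, the inequality holds for large $R$.

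The initial profile is within $e^{-\nu\Delta/2}$ of $(1,0,\dots)$. The final entry at index $2K-1=2k+1$ is at least $e^{-\Lambda}(1-e^{-\nu\Delta})$. Lemma 5.3 gives (9), which completes the proof of Theorem 5.1. $\square$

**Literature.** Hiding a chain of directions behind a rotation goes back to Nemirovski and Yudin [18]. Rotation invariance is a standard tool against adaptive matrix–vector queries [19], and the cost of reading a chain in the wrong order is familiar from pointer chasing [20]. Recent lower bounds for computing without a transpose [21, 22] concern a single fixed matrix. Transport by a slowly turning constraint is the dragging effect of Aharonov and Vardi [23]. The ingredient added here is the handover, which keeps every transfer active while limiting a run to one level.

## 6 Second-order systems

Now consider

$$
\ddot u+D\dot u+\nabla E(u)=f,\qquad D=\operatorname{diag}(\gamma,0,\dots,0).
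$$

For the loss $-q^T\dot u(T)$ with $Dq=0$, the adjoint of [1] solves

$$
\ddot a+D\dot a+H(T-s)a=0,\qquad a(0)=q,\qquad \dot a(0)=0 .
$$

The gradient with respect to the initial velocity is $-a(T)$.

A run may now start at any position with speed at most $Sv$, where $S\ge1$. This includes the time-reversal mirror. Forces use $B$ patterns and are bounded by $\kappa\gamma v$. Compensation would need $2\gamma v$ on the devices below.

> **Theorem 6.1 (One damped coordinate).** Suppose $k+1<\gamma T/(2S)$. For every $B$ and $\delta>0$, there is a random smooth energy, not required to be convex, in a sufficiently large dimension, with a unit vector $q$ such that $|a(T)|\le1+\delta$ and every such $k$-run protocol has root-mean-square error at least $1-\delta$.

Divide $[0,T]$ into $2K$ intervals of length $h>S/\gamma$. Every second interval is a window. Number the windows $1,\dots,K$ backward from $T$, and put $\omega=2\pi/h$. On the space with orthonormal basis $e_0,\dots,e_K$, let

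$$
C_0=\tfrac38\omega^2(e_{r-1}-e_r)(e_{r-1}-e_r)^T
$$

in window $r$, and let $C_0=0$ between windows.

With stiffness $\omega^2I-C_0$, the mode $e_{r-1}-e_r$ completes half a period in window $r$. All other modes complete a full period. Thus window $r$ exchanges $e_{r-1}$ and $e_r$, the gaps act as the identity, and the adjoint carries $e_0$ to $e_K$.

Let $V_{n,r}$ be the span of $e_0,\dots,e_{n-1}$ if $r>n$, and of $e_0,\dots,e_n$ otherwise. These spaces are invariant in their windows and nested as in (10). Also $e_K\perp V_{k,1}$.

Smooth $C_0$ inside each window and form $C$ and $q$ as in Section 5.1, with $e=e_0$. Take

$$
E(z,x)=-\gamma vz+\tfrac12\omega^2|x|^2-\tfrac12g(|x|)\,x^TC(z/v)x ,
$$

whose reference trajectory is $(vt,0)$. The last term exerts a force $O(1/v)$ on $z$. For large $v$, every run therefore satisfies $\ddot z+\gamma\dot z>0$.

It follows that $z$ can move backward only at the start of a run, and by at most $Sv/\gamma<vh$. It cannot cross a gap in that direction, so windows are visited in decreasing order of $r$.

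The staged sampling of Lemma 5.2 now applies to $x$ and $\dot x$. Initial velocities are also named vectors, so $Q=k(B+2)+1$. For limits of protocols, project onto the ball of radius $|a(T)|$, which does not depend on $O$. Fine smoothing and large $d$ prove the theorem. $\square$

**What reciprocity buys.** The same subspaces apply to the first-order system

$$
\dot z=v+f_z,\qquad \dot x=-g(|x|)C(z/v)x+f_x .
$$

Use $K$ adjacent windows with $C_0=\frac{\pi K}{2T}(e_re_{r-1}^T-e_{r-1}e_r^T)$, smoothed as before. Window $r$ rotates the adjoint from $e_{r-1}$ to $e_r$, and $\dot z>0$ under weak forces. If $K\le2\tau/\pi$, the Jacobian along the reference trajectory has norm at most $L$, yet the error stays arbitrarily close to one. Without reciprocity, the cost is therefore at least linear in $\tau$.

## 7 Conclusions

Under weak forcing with a size-independent number of patterns, the two damping obstructions of [1] hold for all protocols: no fixed number of runs gives exact adjoints for every device. For overdamped convex systems the cost is nevertheless moderate. At fixed accuracy, asymptotically $\sqrt{LT\ln(1/\varepsilon)}$ forward runs are necessary and sufficient, and feedback, randomness and arbitrary state preparation do not lower the constant.

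We have not proved a matching upper bound for inertial systems. The optimal cost with measurement noise, or with a bounded modulation frequency, also remains open.

## Appendix A: Proof of Theorem 3.1

**Part 1.** The upper bound is Theorem 4.1 with $B\to\infty$.

For the lower bound, let $Y_\pm$ be independent Poisson variables with means $\mu_\pm=\tau e^{\pm\lambda}/4$. Then $\mu_+-\mu_-=K$ and $\mu_\pm\le K+\tau$. Exponential tilting gives

$$
p_K=e^{-\Phi}\Pr[Y_+-Y_-=K]\ge e^{-\Phi}\Pr\bigl[Y_+=\lfloor\mu_+\rfloor\bigr]\Pr\bigl[Y_-=\lfloor\mu_-\rfloor\bigr].
$$

A Poisson variable of mean $\mu$ has a mode at $\lfloor\mu\rfloor$. By Chebyshev's inequality, at most $4\sqrt\mu+1$ values carry at least three quarters of its mass. Each of the last two probabilities is therefore at least $3/(20\sqrt{K+\tau})$. By (8),

$$
\varepsilon_k(\tau)\ge\sqrt2\,p_K\ge\frac{e^{-\Phi}}{32(K+\tau)} .
$$

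**Part 2.** If $\tau\le K^{3/2}$, then

$$
\Phi\ge\frac{K\lambda}2\ge\frac K2\operatorname{arsinh}(2K^{-1/2})\sim\sqrt K .
$$

The prefactor in Part 1 contributes only $O(\ln K)=o(\Phi)$ to the logarithm.

If $\tau>K^{3/2}$, then $\Phi=(1+o(1))K^2/\tau$. Take

$$
\nu=K^{-1/6},\qquad \Delta=K^{5/6},\qquad \Lambda=(1+K^{-1/12})K^2/\tau .
$$

Here $\Lambda/\tau\le2/K$ and $e^{2\nu}(K+\Delta)^2=K^2(1+O(K^{-1/6}))$. The hypothesis of (9) thus holds for large $K$. Since $\Lambda\le2\sqrt K$ and $\nu\Delta=K^{2/3}$, it gives $\varepsilon_k(\tau)\ge(1-o(1))e^{-\Lambda}$. Together with the upper bound, this proves the claim.

**Part 3.** If $\tau\to\infty$ and $k/\sqrt\tau\to\alpha>0$, then $\Phi\to\alpha^2$. Part 2 gives $\varepsilon_k(\tau)\to e^{-\alpha^2}$. If $\tau$ is fixed and $k\to\infty$, then $\Phi\sim k\ln k$. Both statements follow because $\varepsilon_k(\tau)$ is non-increasing in $k$. $\square$
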